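# UNIVERSALITY OF LINEAR CONTROL PROBLEMS WITH POLYHEDRAL CONTROL AND STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-invariant system on $[0,1]$ is considered whose control ranges in a cube and whose state is confined to a polytope. For rational data, its reachable sets at time $1$ are characterized: up to a product with a point, they are exactly the compact convex sets defined by a computable sequence of linear inequalities. For each $d$, a single system reaches in this sense every compact convex subset of $[-1,1]^d$ as its real initial state varies. The same sets occur as sets of initial costates of linear problems whose mixed constraints satisfy the strong normality condition. Consequently, feasibility, and optimality of the zero control under strong normality, are undecidable for rational linear data. Optimal values and the envelope-like term of a reachable set can be noncomputable numbers.

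**Key words.** state constraints, reachable set, Lagrange multipliers, strong normality, envelope-like effect, continuous linear programming, undecidability

**AMS subject classifications.** 49K15, 93B03, 90C05, 03D35

## 1. Introduction

Consider the constrained linear system

$$(\Sigma)\qquad \begin{cases}\dot x(t)=Ax(t)+Bu(t)+c,\quad u(t)\in[-1,1]^m&\text{for a.e. }t\in[0,1],\\ x(0)=x^0,\quad x(t)\in S&\text{for all }t\in[0,1],\end{cases}$$

where $A,B,c$ are constant and $S=\{x\in\mathbb R^n\mid Dx\le h\}$ is a polytope. A pair $(x,u)$ satisfying these relations is an *admissible process*. The *reachable set* $\mathcal R$ consists of the endpoints $x(1)$ of the admissible processes. Minimizing a terminal cost under $(\Sigma)$ amounts to minimizing it over the convex set $\mathcal R$. For a linear cost this is a continuous linear program [Bel53] with constant data.

Although only finitely many linear inequalities act at each instant, $\mathcal R$ can be curved. Kawasaki [Kaw88] found that an infinite family of inequalities produces an extra term in second-order conditions, which he called the envelope-like effect; see also [Com90]. Páles and Zeidan [PZ03] evaluated this term for control problems with general convex inclusions $g(t,x,u)\in Q(t)$ and $k(t,x)\in S(t)$. They also replaced the rank condition of [PZ94] by a weaker *strong normality* condition, under which the multipliers of the mixed constraint are integrable but need not be unique.

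The formulas of [PZ03] simplify greatly when the inclusions are finite systems of inequalities. One may therefore expect constant linear inequalities to form a much narrower class than convex inclusions. This leads to two questions.

- Which convex sets, and hence which envelope-like terms, can $(\Sigma)$ generate?
- Which sets of multipliers can occur under strong normality?

If $A=0$, constant controls suffice and $\mathcal R$ is a polytope. More generally, separated continuous linear programs have a finite structure theory and a simplex method [Pul95], [Wei08]. Without state constraints, the support function of $\mathcal R$ is an explicit integral. In that case, bounded-time reachability is decidable provided that the theory of the reals with exponentiation and bounded sine is decidable [DP21]. In discrete time with an unbounded horizon, reachability is undecidable for certain *nonconvex* control sets [FOPSW19]. For convex polytopes that paper proves hardness with respect to the positivity problem for linear recurrences.

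The answers are stated in terms of the following notion.

DEFINITION. A compact convex set $K\subset\mathbb R^d$, possibly empty, is *effective* if there is a computable sequence $(\zeta_j,\kappa_j)\in\mathbb Z^d\times\mathbb Z$ such that

$$K=\{z\mid\langle\zeta_j,z\rangle\le\kappa_j\text{ for all }j\}.$$

A *presentation* of $K$ is a program for this sequence together with an integer $R\ge1$ such that $K\subset[-R,R]^d$.

We prove that $K$ is effective if and only if $\mathcal R=K\times\{x^*\}$ for some point $x^*$ and some system $(\Sigma)$ with rational data. Uncoupled double integrators and a time variable suffice. If real initial states are allowed, one system produces all compact convex subsets of $[-1,1]^d$. The same sets are the sets of initial costates of strongly normal linear problems with a free right endpoint and no pure state constraints.

The systems constructed have large dimension, their controls switch infinitely often, and no admissible trajectory stays in the interior of $S$. The problems in the result on multipliers, however, satisfy all the regularity assumptions of [PZ03] and have only normal multipliers.

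Several known ideas enter the proof. Piecewise linear maps can simulate computation [KCG94], [SS95]. Heavy discounting can make prescribed dynamics optimal for a convex problem [BM86]. Infinitely many steps can be compressed into finite time [AM98], and for this we use a chattering trajectory of Fuller's type [Ful63], [ZB94]. The difficulty is to force such behavior by *linear inequalities alone*. This is done twice, for the computation and for the chattering, by including the dual variables in the state and requiring the duality gap to vanish.

Section 2 represents effective sets by infinite chains of linear inequalities. Section 3 realizes these chains on $[0,1]$. The main theorems are proved in section 4, and section 5 gives an example with a noncomputable envelope-like term.

## 2. Auxiliary results

Throughout, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the induced matrix norm. Inequalities and positive parts $v^+$ are componentwise. The unit vectors are $\mathbf e_i$, and $\mathbf 1=(1,\dots,1)^T$. A polyhedron is *rational* if it is defined by finitely many inequalities with rational coefficients. Rational linear images of rational polytopes, and convex hulls of finite unions of them, are rational polytopes that can be computed.

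LEMMA 2.1. *If $(\Sigma)$ has rational data and $C$ is a rational matrix, then $C\mathcal R$ is the intersection of a computable sequence of rational polytopes. In particular, it is effective.*

*Proof.* Let $L$ be a rational bound for $|Ax+Bu+c|$ on $S\times[-1,1]^m$. For $N\ge1$, let $\mathcal R_N$ be the set of last terms of the sequences $x_0=x^0,x_1,\dots,x_N$ in $S$ that satisfy

$$|N(x_{j+1}-x_j)-Ax_j-Bu_j-c|\le\|A\|L/N\qquad(0\le j<N)$$

for some $u_j\in[-1,1]^m$. The sets $C\mathcal R_N$ form a computable sequence of rational polytopes. Sampling an admissible trajectory at the times $j/N$ and averaging its control between them shows that $\mathcal R\subset\mathcal R_N$.

Conversely, let $z\in C\mathcal R_N$ for all $N$. The corresponding piecewise linear interpolants lie in $S$ and are uniformly Lipschitz. Along a subsequence they converge uniformly, and the step controls converge weakly\* in $L^\infty$. The limit is an admissible process with $Cx(1)=z$. □

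A *counter program* has finitely many counters with values in $\{0,1,2,\dots\}$ and finitely many instructions. Each instruction $q$ refers to one counter $i(q)$ and is of one of two types:

- add one to the counter and go to instruction $q'$;
- if the counter is positive, subtract one and go to $q'$; otherwise go to $q''$.

The program starts at a fixed instruction with all counters zero. We write $q_0,q_1,\dots$ for the instructions executed. Every computable function can be computed by a subroutine made of such instructions, and the subroutine can be found effectively [Min67, Chapter 11].

LEMMA 2.2. *From a presentation of $K$ one can compute a counter program and, for each instruction $q$, a function $\ell_q\in\{0,\pm1,\pm z_1,\dots,\pm z_d\}$ such that*

$$K=\Big\{z\in\mathbb R^d\ \Big|\ \sum_{j<k}\ell_{q_j}(z)\le0\text{ for all }k\Big\}.\tag{2.1}$$

*Proof.* Call $(\zeta,\kappa)\in\mathbb Z^{d+1}$ valid if $\langle\zeta,z\rangle\le\kappa$ on $K$. We define a walk that starts at $(0,0)$ and visits each pair $(\zeta_j,\kappa_j)$ of the presentation in turn.

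To pass from the current pair $(\zeta,\kappa)$ to $(\zeta_j,\kappa_j)$, first make a step of length zero. Then raise the last coordinate by unit steps to

$$\max\{\kappa,\ \kappa_j,\ dR|\zeta|,\ dR|\zeta_j|\}.$$

Next move each coordinate of $\zeta$ monotonically, by unit steps, to that of $\zeta_j$. Finally lower the last coordinate to $\kappa_j$.

Every pair visited is valid, so the inequalities visited define $K$. Each step changes the function $\langle\zeta,z\rangle-\kappa$ by one of $0,\pm1,\pm z_i$, and the sequence of these changes is computable. Take a counter program that loops forever, computing the next change and then passing once through an instruction labelled with that change. Label all other instructions with $0$. Then (2.1) holds. □

The run of a counter program obeys a piecewise linear recurrence. Put $\widehat v_k=(\chi_k,n_k)$, where $\chi_k=\mathbf e_{q_k}$ and $n_k$ is the vector of counters before step $k$. For each subtracting instruction $q$, set

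$$\widehat\pi_{k,q}=(\chi_{k,q}-n_{k,i(q)})^+ .$$

This number is $1$ if $q_k=q$ and the counter tested is zero, and it is $0$ otherwise. Hence

$$\begin{aligned}\chi_{k+1}&=\sum_q\chi_{k,q}\mathbf e_{q'}+\sum_{q\text{ subtracting}}\widehat\pi_{k,q}(\mathbf e_{q''}-\mathbf e_{q'}),\\ n_{k+1}&=n_k+\sum_{q\text{ adding}}\chi_{k,q}\mathbf e_{i(q)}-\sum_{q\text{ subtracting}}(\chi_{k,q}-\widehat\pi_{k,q})\mathbf e_{i(q)}.\end{aligned}$$

Thus there are integer matrices $F,G,H$ with

$$\widehat v_{k+1}=F\widehat v_k+G\widehat\pi_k,\qquad\widehat\pi_k=(H\widehat v_k)^+\le\mathbf 1.\tag{2.2}$$

The next lemma removes the nonlinearity. Let $\mu$ be the dimension of $\widehat\pi_k$. Let $\Lambda\ge1$ be an integer bounding the norms of $F,G,H$ and of their transposes, and put $\varepsilon=1/(8\Lambda^2)$.

LEMMA 2.3. *Consider the following linear conditions on a sequence $(v_k,\pi_k,\beta_k,p_k,g_k)_{k\ge0}$:*

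$$v_{k+1}=Fv_k+G\pi_k,\qquad0\le\pi_k\le\mathbf 1,\qquad\pi_k\ge Hv_k,\tag{2.3}$$

$$p_k=H^T\beta_k+\varepsilon F^Tp_{k+1},\qquad0\le\beta_k\le\mathbf 1+\varepsilon G^Tp_{k+1},\qquad|p_k|\le4\Lambda,\tag{2.4}$$

$$g_k=\mathbf 1^T\pi_k+\varepsilon g_{k+1},\qquad0\le g_k\le2\mu,\tag{2.5}$$

$$v_0=\widehat v_0,\qquad g_0=p_0^T\widehat v_0.\tag{2.6}$$

*They have a solution, and every solution satisfies $v_k=\widehat v_k$ for all $k$.*

*Proof.* Suppose that (2.3)–(2.5) hold. Put $\omega_k=\mathbf 1+\varepsilon G^Tp_{k+1}$, whose components lie in $[1/2,3/2]$, and define

$$\Delta_k=(\omega_k-\beta_k)^T\pi_k+\beta_k^T(\pi_k-Hv_k).$$

All four vectors in this expression are nonnegative. The three recurrences give

$$\Delta_k=\mathbf 1^T\pi_k+\varepsilon p_{k+1}^Tv_{k+1}-p_k^Tv_k=(g_k-p_k^Tv_k)-\varepsilon(g_{k+1}-p_{k+1}^Tv_{k+1}).$$

Moreover $|v_k|+1\le(2\Lambda)^k(|v_0|+1)$, so $\varepsilon^kv_k\to0$. Since $p_k$ and $g_k$ are bounded, it follows that

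$$\sum_{k\ge0}\varepsilon^k\Delta_k=g_0-p_0^Tv_0.\tag{2.7}$$

If (2.6) also holds, then every $\Delta_k$ vanishes. For each $i$, at least one of $\omega_{k,i}-\beta_{k,i}$ and $\beta_{k,i}$ is positive. Hence $\pi_{k,i}=0$ or $\pi_{k,i}=(Hv_k)_i$. In view of (2.3), this means that $\pi_k=(Hv_k)^+$. Induction now yields $v_k=\widehat v_k$.

For existence, take $v_k=\widehat v_k$, $\pi_k=\widehat\pi_k$, and $g_k=\sum_{j\ge0}\varepsilon^j\mathbf 1^T\widehat\pi_{k+j}$. Then (2.3) and (2.5) hold. Let $\Theta_k$ be the diagonal matrix whose $i$th entry is $1$ if $\widehat\pi_{k,i}>0$ and $0$ otherwise. On bounded sequences define

$$(\mathcal Tp)_k=H^T\Theta_k(\mathbf 1+\varepsilon G^Tp_{k+1})+\varepsilon F^Tp_{k+1}.$$

This map sends the closed ball of radius $4\Lambda$ into the ball of radius $3\Lambda/2+1/2\le4\Lambda$. Its Lipschitz constant is at most $\varepsilon(\Lambda^2+\Lambda)\le1/4$. Let $p$ be its fixed point in that ball and set $\beta_k=\Theta_k\omega_k$. Then (2.4) holds and every $\Delta_k$ is zero. Hence (2.7) gives (2.6). □

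For $P\subset\mathbb R^N\times\mathbb R^N$, a *$P$-chain* is an infinite sequence $(\xi_k)_{k\ge0}$ with $(\xi_k,\xi_{k+1})\in P$ for all $k$. For $N>d$, write $e=(1,0,\dots,0)\in\mathbb R^{N-d}$ and

$$K(P)=\{z\in\mathbb R^d\mid\text{some }P\text{-chain starts at }(z,e)\}.$$

THEOREM 2.1. *From a presentation of $K$ one can compute a rational polytope $P$ with $K(P)=K$. The chain starting at $(z,e)$ can be chosen to depend affinely on $z\in K$.*

*Proof.* Apply Lemma 2.3 to the program of Lemma 2.2, and denote the first block of the unknown $v_k$ again by $\chi_k$. Add unknowns $z_k\in\mathbb R^d$ and $w_k\in\mathbb R$ subject to $z_{k+1}=z_k$, $w_0=0$, $w_k\le0$, and

$$|w_{k+1}-w_k-\ell_q(z_k)|\le2R(1-\chi_{k,q})\quad\text{for every instruction }q.\tag{2.8}$$

In any solution, $\chi_k=\mathbf e_{q_k}$. Taking $q=q_k$ in (2.8) gives

$$w_k=\sum_{j<k}\ell_{q_j}(z_0),\tag{2.9}$$

so $z_0\in K$ by (2.1).

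Conversely, fix one solution of (2.3)–(2.6). For $z_0\in K$, define $w_k$ by (2.9). Then (2.8) holds for all $q$, because $|\ell_q|\le R$ on $K$. The resulting solution

$$\eta_k=(z_k,w_k,v_k,\pi_k,\beta_k,p_k,g_k)$$

is affine in $z_0$. It satisfies $|\eta_k|\le2^kC_0$, where $C_0=R+4\Lambda+2\mu$.

The full list of conditions has the form

$$\eta_0\in P_0,\qquad W\eta_k+W'\eta_{k+1}\le f\quad(k\ge0),\tag{2.10}$$

with a rational polyhedron $P_0$ and rational $W,W',f$. Define the polytopes

$$\begin{aligned}\Pi_0&=\{((z,1,0,0),(z,0,1,\eta))\mid\eta\in P_0,\ |\eta|\le C_0,\ z\text{ is the first block of }\eta\},\\ \Pi_1&=\{((z,0,\lambda,\eta),(z,0,\lambda/2,\eta'))\mid|z|,|\eta|,|\eta'|\le C_0,\ 0\le\lambda\le1,\ W\eta+2W'\eta'\le\lambda f\},\end{aligned}$$

and put $P=\operatorname{conv}(\Pi_0\cup\Pi_1)$, as in disjunctive programming [Bal79].

Call the coordinate following $z$ the flag. A pair in $P$ belongs to $\Pi_0$ if its first member has flag $1$, and to $\Pi_1$ if that flag is $0$. Its second member always has flag $0$. Therefore the chains starting at $(z,e)=(z,1,0,0)$ are exactly those given by

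$$\xi_{k+1}=(z,0,2^{-k},2^{-k}\eta_k)\qquad(k\ge0),$$

where $(\eta_k)$ solves (2.10), $z_0=z$, and $|\eta_k|\le2^kC_0$. Both assertions follow. □

## 3. Realization of chains in finite time

We first construct two oscillating functions that will schedule the steps of a chain. Let $\rho\in(2,3)$ solve $\rho+\rho^{-1}=1+\sqrt5$, and set

$$\psi(t)=\frac{t^2}2-\frac{2\rho^2}{\rho^2+1}\,t+\frac{\rho^4}{\rho^4+1}\qquad(1\le t\le\rho^2).$$

Substitution gives $\psi(\rho^2)=-\rho^4\psi(1)$ and $\psi'(\rho^2)=-\rho^2\psi'(1)$. Extend $\psi$ to $\mathbb R$ by

$$\psi(\rho^2t)=-\rho^4\psi(t)\quad(t>0),\qquad\psi(t)=0\quad(t\le0).$$

The extension has a Lipschitz derivative. Furthermore,

$$\frac{\psi(\rho)}{\rho^2}=\frac12-\frac2{1+\sqrt5}+\frac1{4+2\sqrt5}=0.$$

The product of the roots of the quadratic is less than $2$, so its other root is less than $1$. Thus $\psi<0$ on $[1,\rho)$ and $\psi>0$ on $(\rho,\rho^3)$. By the scaling rule,

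$$\psi''(t)=\operatorname{sign}\psi(\rho t)\quad\text{for a.e. }t,$$

where $\operatorname{sign}0=0$.

Put $L=(3+\sqrt5)/8$ and $t_\infty=1-L>0$. On $[0,1]$ define

$$\widehat y_1(t)=\frac{L^2}{\rho^2}\,\psi\Big(\rho\,\frac{t-t_\infty}L\Big),\qquad\widehat y_2(t)=-L^2\psi\Big(\frac{t-t_\infty}L\Big).$$

Both functions vanish on $[0,t_\infty]$, and

$$\widehat y_1''=\operatorname{sign}\widehat y_2,\qquad\widehat y_2''=-\operatorname{sign}\widehat y_1,\qquad\widehat y_1(1)=0,\qquad\widehat y_1'(1)=L\,\frac{3-\sqrt5}2=\frac14.\tag{3.1}$$

Let $t_j=t_\infty+L\rho^{-j}$ and $J_j=(t_{j+1},t_j)$, so that $1=t_0>t_1>\cdots$. On $(t_\infty,1]$, the zeros of $\widehat y_1$ are the points $t_{2j}$, and those of $\widehat y_2$ are the points $t_{2j+1}$. The signs are as follows:

$$\begin{array}{c|cccc}&J_{4k}&J_{4k+1}&J_{4k+2}&J_{4k+3}\\\hline\widehat y_1&-&-&+&+\\\widehat y_2&+&-&-&+\end{array}\tag{3.2}$$

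Although $\rho$ is irrational, these functions are determined by rational linear conditions.

LEMMA 3.1. *Let $y_1,y_2$ have Lipschitz derivatives on $[0,1]$, and let $Y_1,Y_2$ be continuous. The conditions*

$$|\ddot y_i|\le1,\quad y_i(0)=\dot y_i(0)=0\quad(i=1,2),\qquad y_1(1)=0,\quad\dot y_1(1)=\tfrac14,\tag{3.3}$$

$$|y_i|\le Y_i\quad(i=1,2),\qquad\int_0^1(Y_1+Y_2)\,dt=\tfrac14y_2(1)\tag{3.4}$$

*hold if and only if $y_i=\widehat y_i$ and $Y_i=|\widehat y_i|$ for $i=1,2$.*

*Proof.* For any pair satisfying (3.3), integration by parts gives

$$\Gamma(y_1,y_2):=\int_0^1(|y_1|+|y_2|)\,dt-\tfrac14y_2(1)=\int_0^1\big[(|y_2|-y_2\ddot y_1)+(|y_1|+y_1\ddot y_2)\big]dt.$$

Both terms in the last integrand are nonnegative. By (3.1), $\Gamma(\widehat y_1,\widehat y_2)=0$, which proves sufficiency.

Now assume (3.3) and (3.4). Then $\Gamma(y_1,y_2)\le0$, so $\Gamma(y_1,y_2)=0$ and $Y_i=|y_i|$. Conditions (3.3) do not couple $y_1$ with $y_2$, and $\Gamma$ is a function of $y_1$ plus a function of $y_2$. Hence

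$$\Gamma(y_1,\widehat y_2)+\Gamma(\widehat y_1,y_2)=\Gamma(y_1,y_2)+\Gamma(\widehat y_1,\widehat y_2)=0,$$

and both terms on the left vanish.

From $\Gamma(y_1,\widehat y_2)=0$ we obtain $\ddot y_1=\operatorname{sign}\widehat y_2$ a.e. on $[t_\infty,1]$. The terminal conditions give $y_1=\widehat y_1$ there. Since $\Gamma(y_1,\widehat y_2)=\Gamma(\widehat y_1,\widehat y_2)$, we also have $\int|y_1|=\int|\widehat y_1|$. Thus $y_1=0$ on $[0,t_\infty]$.

From $\Gamma(\widehat y_1,y_2)=0$ we obtain $y_2=0$ on $[0,t_\infty]$, where $\widehat y_1''=0$. We also obtain $\ddot y_2=-\operatorname{sign}\widehat y_1$ a.e. on $[t_\infty,1]$. Therefore $y_2=\widehat y_2$. □

We call $(\Sigma)$ a *system of double integrators* if $x^0=0$ and its state consists of positions, their velocities, and a variable $\tau$ with $\dot\tau=1$, each acceleration being a positive multiple of its own control.

THEOREM 3.1. *From a rational polytope $P\subset\mathbb R^N\times\mathbb R^N$ and $d<N$ one can compute a rational system of double integrators, with $S$ having nonempty interior, such that*

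$$\mathcal R=K(P)\times\{x^*\}$$

*for some point $x^*$. Moreover, each $P$-chain starting at a point $(z,e)$ gives an admissible process ending at $(z,x^*)$, and this process depends affinely on the chain.*

*Proof.* Let $C\ge1$ be an integer with $P\subset[-C,C]^{2N}$. Write $P=\{(\xi,\xi')\mid W\xi+W'\xi'\le f\}$, and put $\theta=3^{-12}<\rho^{-12}$. For $a=(\xi,\lambda)$ and $b=(\xi',\lambda')$ in $\mathbb R^{N+1}$, write the conditions

$$\lambda'=\theta\lambda,\qquad W\xi+\theta^{-1}W'\xi'\le\lambda f$$

in the form $Ea+E'b\le0$. If $a_0=(\xi_0,1)$, then

$$Ea_k+E'a_{k+1}\le0\ \text{ for all }k\iff a_k=\theta^k(\xi_k,1)\ \text{ for a }P\text{-chain }(\xi_k).\tag{3.5}$$

*The system.* The positions are $(a,\,b-a,\,y_1,y_2,I_1,I_2)$, in this order. We write $Y_i$ for the velocity of $I_i$, and $\bar a$ for $a$ with its first $d$ coordinates deleted. The accelerations of $a$ and $b-a$ are bounded by an integer $M\ge2$, chosen below. The other four accelerations are bounded by $1$. The polytope $S$ is defined by $|x|\le M$, $|y_i|\le Y_i$, and

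$$|\dot b|\le M\min(Y_1-y_1,\ Y_2+y_2),\tag{3.6}$$

$$Ea+E'b\le M(Y_1+y_1+Y_2+y_2)\mathbf 1,\tag{3.7}$$

$$|\dot a|\le M\min(Y_1+y_1,\ Y_2-y_2),\tag{3.8}$$

$$|a-b|\le M(Y_1-y_1+Y_2-y_2),\tag{3.9}$$

$$\big|\big(y_1,\ \dot y_1-\tfrac14,\ I_1+I_2-\tfrac14y_2,\ \bar a-(e,1)\big)\big|\le M(1-\tau).\tag{3.10}$$

Each condition is a finite family of rational linear inequalities in the state. All are strict when $Y_1=Y_2=1$ and the other coordinates vanish. Thus $S$ has nonempty interior.

*From processes to chains.* Take an admissible process. The vector in (3.10) vanishes at $t=1$. Lemma 3.1 therefore gives $y_i=\widehat y_i$ and $Y_i=|\widehat y_i|$.

By (3.2), (3.6), and (3.8), $b$ can move only on the intervals $J_{4k}$, and $a$ only on the intervals $J_{4k+2}$. Put $a_k=a(t_{4k})$. Then $a=a_k$ on $J_{4k+1}$, and $a=a_{k+1}$ on $J_{4k+3}$. The function $b$ is constant on $[t_{4k+4},t_{4k+1}]$, and by (3.9) it equals $a$ on $J_{4k+3}$. Hence

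$$(a,b)=(a_k,a_{k+1})\quad\text{on }J_{4k+1}.$$

The right side of (3.7) vanishes on this interval, so $Ea_k+E'a_{k+1}\le0$. By (3.10), $a_0=(z,e,1)$ for some $z$. Now (3.5) shows that $z\in K(P)$.

At $t=1$ we have $\widehat y_1=0<\widehat y_2$. Thus (3.6), (3.8), and (3.9) give $\dot a(1)=\dot b(1)=0$ and $b(1)=a(1)$. Consequently $x(1)=(z,x^*)$, where $x^*$ does not depend on the process.

*From chains to processes.* Given a chain starting at $(z,e)$, put $a_k=\theta^k(\xi_k,1)$. Take $y_i=\widehat y_i$ and $Y_i=|\widehat y_i|$. The functions $Y_i$ have Lipschitz constant at most $1$, as required.

Fix, once and for all, smooth functions $f_a,f_b:[t_4,1]\to[0,1]$ that equal $0$ at $t_4$ and $1$ at $1$. Choose them so that $\dot f_a$ has compact support in $J_2$ and $\dot f_b$ has compact support in $J_0$. The map

$$T_k(t)=t_\infty+\rho^{4k}(t-t_\infty)$$

carries $[t_{4k+4},t_{4k}]$ onto $[t_4,1]$. On the former interval set

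$$a=a_{k+1}+(f_a\circ T_k)(a_k-a_{k+1}),\qquad b=a_{k+1}+(f_b\circ T_k)(a_k-a_{k+1}),$$

and set $a=b=0$ on $[0,t_\infty]$. The pieces join smoothly at the points $t_{4k}$. With an absolute constant $c_1$, on the $k$th interval we have

$$|a^{(j)}|,\ |b^{(j)}|\le c_1C\theta^k\rho^{4jk}\le c_1C\rho^{-(12-4j)k}\qquad(j=0,1,2).\tag{3.11}$$

In particular, $a$ and $b$ are of class $C^2$ on $[0,1]$.

Conditions (3.6)–(3.9) are trivial on $[0,t_\infty]$. Within $[t_4,1]$, the zero sets of their right sides are, respectively,

$$[t_4,1]\setminus J_0,\qquad\overline{J_1},\qquad[t_4,1]\setminus J_2,\qquad\overline{J_3}\cup\{1\}.$$

On fixed relative neighborhoods of these sets we have, respectively,

$$\dot f_b=0,\qquad(f_a,f_b)=(1,0),\qquad\dot f_a=0,\qquad f_a=f_b.$$

Thus each of the four left sides is nonpositive whenever $T_k(t)$ lies in the corresponding neighborhood. For (3.7) this uses (3.5).

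Suppose that $T_k(t)$ lies outside that neighborhood. We have $\widehat y_i(t)=\rho^{-8k}\widehat y_i(T_k(t))$. By compactness, the right side is at least $Mc_0\rho^{-8k}$, with an absolute constant $c_0>0$. By (3.11), the left side is at most $c_1C(2+\|E\|+\|E'\|)\rho^{-8k}$. Therefore (3.6)–(3.9) hold whenever

$$M\ge c_2C(2+\|E\|+\|E'\|),$$

where $c_2$ is a sufficiently large absolute integer.

The vector in (3.10) vanishes at $t=1$. Its Lipschitz constant, the state, and the accelerations of $a$ and $b-a$ are all bounded by an absolute multiple of $C$. After enlarging $c_2$, the remaining constraints hold as well.

Since $c_2$ is one fixed integer, $M$ can be computed from $P$. The formulas for $a$ and $b$ are affine in the chain, which completes the proof. □

## 4. Main results

THEOREM 4.1. *For $K\subset\mathbb R^d$, the following statements are equivalent.*

(i) *$K$ is an effective compact convex set.*

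(ii) *$K=C\mathcal R$ for a rational matrix $C$ and a system $(\Sigma)$ with rational data.*

(iii) *There is a rational system of double integrators, with $S$ having nonempty interior, such that $\mathcal R=K\times\{x^*\}$ for some point $x^*$.*

*The system in* (iii) *can be computed from a presentation of $K$. It admits an affine map $z\mapsto(x_z,u_z)$ from $K$ into its admissible processes with $x_z(1)=(z,x^*)$.*

*Proof.* Theorems 2.1 and 3.1 give (i)$\Rightarrow$(iii) and the additional assertions. A coordinate projection gives (iii)$\Rightarrow$(ii), and Lemma 2.1 gives (ii)$\Rightarrow$(i). □

*Remark* 4.1. The systems in (iii) satisfy $A^2=0$, whereas $A=0$ yields only polytopes. By Tarski's decision procedure, one can list the valid integer inequalities of any compact convex semialgebraic set defined over $\mathbb Q$. All such sets therefore satisfy (iii), although some of them are not projections of spectrahedra [Sch18].

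The next result removes the computability assumption and fixes the system. Its proof uses an effective version of Grząślewicz's idea [Grz81] of placing all closed convex subsets of a bounded set among the sections of one convex set in two more dimensions.

THEOREM 4.2. *For each $d$ there are rational $A,B,c$ and a rational polytope $S$ with nonempty interior that have the following property. For every compact convex $K\subset[-1,1]^d$ there is $s\in[-1,1]$ such that the reachable set from*

$$x^0=(0,\dots,0,s,s^2)$$

*is the product of $K$ with a point. If $K$ is effective, a rational such $s$ can be computed from a presentation of $K$.*

*Proof.* We first define a family of sets $K_s$. Fix a computable enumeration of all integer linear inequalities in $d$ variables. For a point $s=\sum_{j\ge1}2\omega_j3^{-j}$ of the Cantor set, where $\omega_j\in\{0,1\}$, let $K_s$ be the part of $[-1,1]^d$ satisfying the $j$th inequality whenever $\omega_j=1$. By strict separation, every compact convex subset of the cube arises in this way.

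Also enumerate all programs that print finite or infinite lists of such inequalities. For $s=-1/j$, let $K_s$ be the part of the cube satisfying the inequalities printed by program $j$. With $s$ ranging over both kinds of parameters, put

$$Z=\{(z,s,s^2)\mid z\in K_s\}.$$

We claim that $\operatorname{conv}Z$ is effective. For an interval $I$, write $I^{[2]}=\{s^2\mid s\in I\}$. Let $Z_k$ be the union of the following rational polytopes:

- the sets $K_I\times I\times I^{[2]}$, where $I$ is one of the $2^k$ intervals at stage $k$ of the Cantor construction, and $K_I$ is cut from the cube by the inequalities selected by the corresponding $\omega_1,\dots,\omega_k$;
- the sets $K_{j,k}\times\{(-1/j,1/j^2)\}$ for $j\le k$, where $K_{j,k}$ is cut from the cube by the inequalities that program $j$ prints within $k$ steps;
- the set $[-1,1]^d\times[-1/k,0]\times[0,1/k^2]$.

The compact sets $Z_k$ decrease. Their intersection is $Z$; at $s=0$ this uses $K_0=[-1,1]^d$. Carathéodory's theorem and compactness give

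$$\operatorname{conv}Z=\bigcap_k\operatorname{conv}Z_k.$$

The polytopes on the right form a computable sequence, which proves the claim.

By strict convexity of $s\mapsto s^2$, for each parameter $s$ we have

$$(z,s,s^2)\in\operatorname{conv}Z\iff z\in K_s.\tag{4.1}$$

Apply Theorems 2.1 and 3.1 to $\operatorname{conv}Z\subset\mathbb R^{d+2}$. Append a state $\sigma\in\mathbb R^2$ with $\dot\sigma=0$, and impose

$$|\sigma|\le1,\qquad|(x_{d+1},x_{d+2})-\sigma|\le M(1-\tau).$$

The interior point found in Theorem 3.1, with $\sigma=0$, is still interior. Since velocities are bounded by $M$, the last constraint is equivalent to $(x_{d+1},x_{d+2})(1)=\sigma$. Starting with $\sigma=(s,s^2)$ and using (4.1), we obtain the product of $K_s$ with a point.

If $K$ is effective, take $s=-1/j$, where program $j$ prints its defining inequalities. □

*Remark* 4.2. Consider the path constraints of [PZ03] with arbitrary convex sets $Q(t),S(t)$ and with all functions affine in $(x,u)$. The set of attainable pairs $(x(0),x(1))$ is convex. Whenever it is compact, Theorem 4.2 reproduces it after scaling. In this sense, constant linear inequalities are as general as convex set-valued constraints.

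We now turn to multipliers. With the data of $(\Sigma)$, form the following problem, whose state is $(\eta,\xi)\in\mathbb R\times\mathbb R^n$ and whose control $(v,w)$ is essentially bounded:

$$(\mathcal L)\qquad\begin{array}{ll}\text{Minimize}&\eta(1)+\langle x^0,\xi(1)\rangle\\[2pt]\text{subject to}&\eta(0)=0,\quad\xi(0)=0,\\&\dot\eta=c^T\xi+h^Tv+\mathbf 1^Tw,\quad\dot\xi=A^T\xi-D^Tv,\\&g:=(-v,\ B^T\xi-w,\ -B^T\xi-w)\le0.\end{array}$$

The zero process is admissible, and all its constraints are active. Let $g_u$ denote the derivative of $g$ with respect to $(v,w)$. With the tangent directions $-\mathbf e_i$, the strong normality condition [PZ03, (4.2)] requires a constant $\delta>0$ such that

$$|\zeta^Tg_u|^2+\sum_i[(-\zeta_i)^+]^2\ge\delta|\zeta|^2\quad\text{for all }\zeta.\tag{4.2}$$

The other regularity assumptions of that paper hold because the data are constant and linear.

A *multiplier* of the zero process consists of $\lambda\ge0$, an absolutely continuous costate $p$ for $\xi$, and integrable functions $\varphi_0,\varphi_1,\varphi_2\ge0$, not all zero, such that

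$$\begin{gathered}-\dot p=Ap+B(\varphi_1-\varphi_2)+\lambda c,\qquad p(1)=\lambda x^0,\\\varphi_0=\lambda h-Dp,\qquad\varphi_1+\varphi_2=\lambda\mathbf 1.\end{gathered}\tag{4.3}$$

These are the adjoint, transversality, and stationarity conditions of [PZ03, Theorem 4.1]; the costate for $\eta$ is the constant $\lambda$. That theorem states that, under (4.2), a multiplier exists if the zero process is a weak local minimum.

THEOREM 4.3. *Problem $(\mathcal L)$ has the following properties.*

(i) *The zero process satisfies the strong normality condition, and all its multipliers have $\lambda>0$.*

(ii) *The initial costates $p(0)$ of the multipliers with $\lambda=1$ form exactly the set $\mathcal R$.*

(iii) *The zero process is a weak local minimum if and only if $\mathcal R\ne\emptyset$. In that case it is a global minimum.*

*In particular, for each $d$ there are fixed rational dynamics and constraints for which every compact convex subset of $[-1,1]^d$, multiplied by a point, is the set of initial costates for a suitable real cost vector $x^0$.*

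*Proof.* The left side of (4.2) is continuous and positively homogeneous of degree two. It vanishes only if $\zeta\ge0$ and $\zeta^Tg_u=0$. Since $g_u\mathbf 1=-\mathbf 1$, this forces $\zeta=0$, and (4.2) follows. If $\lambda=0$, then (4.3) gives successively $\varphi_1=\varphi_2=0$, $p=0$, and $\varphi_0=0$. This proves (i).

For $\lambda=1$, the substitution

$$x(t)=p(1-t),\qquad u(t)=(\varphi_1-\varphi_2)(1-t)$$

is a bijection from the multipliers onto the admissible processes of $(\Sigma)$. This proves (ii).

Necessity in (iii) follows from (i), (ii), and the cited theorem. Conversely, take a multiplier with $\lambda=1$. Along any admissible process of $(\mathcal L)$,

$$\frac d{dt}(\eta+p^T\xi)=\varphi_0^Tv+\varphi_1^T(w-B^T\xi)+\varphi_2^T(w+B^T\xi)\ge0.$$

Integration shows that its cost is nonnegative. The last assertion follows from Theorem 4.2. □

*Remark* 4.3. If $g_u$ had full row rank, stationarity would express $\varphi$ through the costate. The adjoint equation and the free endpoint would then allow at most one normalized multiplier. Weakening the rank condition to strong normality thus replaces a single initial costate by an arbitrary compact convex set of them.

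COROLLARY 4.1. (i) *There are fixed rational $A,B,c,S$ for which no algorithm decides, given a rational $x^0$, whether $(\Sigma)$ has an admissible process.*

(ii) *For the same data, no algorithm decides, given a rational $x^0$, whether the zero process is optimal for $(\mathcal L)$.*

(iii) *A real number is the minimum of a rational linear terminal cost under some feasible rational system $(\Sigma)$ if and only if it is the limit of a nondecreasing computable sequence of rationals.*

*Proof.* Given a Turing machine, list the inequalities $\pm z\le1$ in one variable. Then list $0\le0$ at each step while the machine runs, and list $0\le-1$ forever once it halts. This presents a set that is empty exactly when the machine halts. Theorem 4.2 with $d=1$ gives (i), and Theorem 4.3 then gives (ii).

For (iii), Lemma 2.1 represents the set of attainable costs as the intersection of a computable sequence of compact rational intervals. The successive maxima of their left endpoints increase to the optimal value. Conversely, if a computable sequence of rationals increases to $\gamma$, then $[\gamma,R]$ is effective for any integer $R\ge\gamma$. Apply Theorem 4.1 and minimize $x_1(1)$. □

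*Remark* 4.4. Strict feasibility does not make the exact optimal value decidable. Replace the state constraint in $(\Sigma)$ by $Dx\le h+\sigma\mathbf 1$, and minimize the constant $\sigma\ge0$. This problem has strictly feasible points, and its minimum is attained by compactness. The minimum is zero exactly when $\mathcal R\ne\emptyset$, and the optimal endpoints then form $\mathcal R$.

## 5. Example

Let $\mathcal N$ be a computably enumerable, undecidable set of positive integers. Following Specker [Spe49], put

$$\Omega=\sum_{j\in\mathcal N}4^{-j}.$$

This number is the limit of a nondecreasing computable sequence of rationals $\Omega_k\ge0$. It is not computable, since arbitrarily accurate approximations would reveal its digits in base $4$.

The set

$$K=\{z\in[-1,1]^2\mid z_2\ge\Omega z_1^2\}$$

is effective, because it is cut from the square by the inequalities

$$z_2\ge\Omega_k(2rz_1-r^2)\qquad(k\ge1,\ r\in\mathbb Q).$$

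Let $(\Sigma)$ be the rational system of double integrators given by Theorem 4.1. Let $(\widehat x,\widehat u)$ be the process that the affine map of that theorem assigns to $z=0$. Consider the problem

$$(\mathcal C_\gamma)\qquad\text{Minimize }\ x_2(1)-\gamma x_1(1)^2\quad\text{subject to }(\Sigma).$$

If $\gamma\le\Omega$, every admissible cost is nonnegative, so $(\widehat x,\widehat u)$ is a global minimum. If $\gamma>\Omega$, the processes assigned to $z=(\varepsilon,\Omega\varepsilon^2)$ have negative cost. They converge to $(\widehat x,\widehat u)$ in $C\times L^\infty$ as $\varepsilon\downarrow0$, because an affine map on a finite-dimensional convex set is continuous. Hence

$$(\widehat x,\widehat u)\text{ is a weak local minimum of }(\mathcal C_\gamma)\iff\gamma\le\Omega.$$

This threshold is the envelope-like term of the reduced problem over $K$. Recall that the second-order variation set $V(0,d|K)$ consists of the vectors $v$ such that $\varepsilon d+\varepsilon^2v'\in K$ for all small $\varepsilon>0$ and all $v'$ near $v$. For $d=(1,0)$, this set and its support function $\delta^*$ at the normal $(0,-1)$ are

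$$V(0,d|K)=\{v\mid v_2>\Omega\},\qquad\delta^*\big((0,-1)\,\big|\,V(0,d|K)\big)=-\Omega.$$

The second-order condition [PZ03, (1.3)] therefore reads $-2\gamma\ge-2\Omega$, and here it is exact. All the data of $(\Sigma)$ are rational constants, yet this extra term is not computable. In particular, no algorithm decides for which rational $\gamma$ the fixed process $(\widehat x,\widehat u)$ is a weak local minimum.
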